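# Linear Bandits with Feature Feedback: A Proof without Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Oswal, Bhargava and Nowak that their FF-OFUL algorithm has regret $\tilde O(k\sqrt T+1/p^2)$. Here $T$ is the horizon, $k$ is the number of relevant features, and $p$ is the chance that a random action reveals a given one. The original analysis uses doubling epochs and two auxiliary algorithms. We analyze FF-OFUL directly, with three probability estimates and one telescoping sum. The only probabilistic theorem quoted is Ville's inequality. The resulting bound holds at all horizons simultaneously and saves a factor of $\log T$. We also recover the original constants and determine which feedback assumption and exploration rate they require.

## 1 Introduction

In a linear bandit problem, a learner repeatedly chooses an action $x_t\in\mathbb R^d$ and collects the reward
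$$
y_t=\langle x_t,\theta_*\rangle+\eta_t, \tag{1}
$$
where $\theta_*$ is hidden and $\eta_t$ is noise. The usual price of not knowing $\theta_*$ is regret of order $d\sqrt T$. Oswal, Bhargava and Nowak (2019), henceforth OBN, showed that $d$ can be replaced by the sparsity $k$ of $\theta_*$ when users occasionally point out relevant features. Their algorithm mixes random actions with optimistic actions computed from the features reported so far.

Their proof cuts time into epochs of doubling length. This creates two tasks:

1. To show that all features are found, it bounds the number of random actions from below in each epoch, adds these bounds, and solves for the last epoch needed.
2. To control the optimistic actions, it analyzes a variant of OFUL that receives outside data, compares two design matrices, and applies the result once per epoch.

Neither task is necessary. The chance that a feature stays hidden is bounded by a product over rounds, so no lower bound on the number of random actions is needed. Moreover, the log-determinant of the design matrix on the *true* support can be tracked from the first round, before the learner knows that support. It never decreases, and after discovery its increments pay for all the optimistic actions.

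### 1.1 Definitions

In round $t$ the learner chooses $x_t$ from a compact set $\mathcal X_t$. Let $\mathcal F_{t-1}$ be the history before that round, including $\mathcal X_t$. The noise is conditionally $R$-sub-Gaussian for some $R>0$:
$$
\mathbb E[e^{a\eta_t}\mid\mathcal F_{t-1},x_t]\le e^{a^2R^2/2}\qquad\text{for all }a\in\mathbb R.
$$
As in OBN, $\|\theta_*\|\le S$, and every action satisfies $\|x\|\le L$ and $|\langle x,\theta_*\rangle|\le1$. With $B=\min(1,SL)$, the instantaneous regret therefore satisfies
$$
r_t=\max_{x\in\mathcal X_t}\langle x-x_t,\theta_*\rangle\in[0,2B].
$$
The algorithm begins with a warm-up of random length $W$. The horizon counts the rounds of its main loop, so $R_T=r_{W+1}+\dots+r_{W+T}$. We write $\|x\|_V=\sqrt{x^\top Vx}$, and $x^J$ for the restriction of $x$ to the coordinates in $J$.

### 1.2 Related Work

The use of optimism with a log-determinant potential follows Dani et al. (2008) and Abbasi-Yadkori et al. (2011). The latter introduced OFUL and derived its confidence sets by the method of mixtures (de la Peña et al., 2004). Our Lemma 3 is their confidence bound. We include its proof, in the form given by Lattimore and Szepesvári (2020, Chapter 20). That extra observations do not harm OFUL was shown by OBN and is also noted by Pacchiano et al. (2020, Remark C.2).

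The closest work is OBN itself, which we cite by its arXiv version. We know of no other proof of their theorem. The model, the algorithm and the division of regret into three sources are theirs, and the tools used here are standard. Our contribution is the direct argument, which replaces their nine intermediate statements by three short lemmas, together with the example in Proposition 1.

## 2 Model for Feature Feedback

Along with $y_t$, the learner receives a set $\mathcal I_t$ of feature indices. Let $\mathcal R_t=\mathcal I_1\cup\dots\cup\mathcal I_t$. The learner knows neither $k\ge1$ nor $p\in(0,1)$.

**Assumption 1 (Sparsity).** The support $K$ of $\theta_*$ has $k$ elements.

**Assumption 2 (Discoverability).** Given $\mathcal F_{t-1}$, and given that $x_t$ is drawn uniformly at random, each $j\in K$ belongs to $\mathcal I_t$ with probability at least $p$.

**Assumption 3 (No false reports).** $\mathcal I_t\subseteq K$ for every $t$.

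Assumption 3 is the condition $k'=0$ in OBN's theorem. We allow any dependence between different features, and between the feedback and the reward.

The last paragraph of OBN's Section 2 states the bound $\mathbb P(j\in\mathcal I_t)\ge p$ for each time step. This can be read as a restatement of Assumption 2, or literally, as follows.

**Assumption 2′ (Discoverability in every round).** $\mathbb P(j\in\mathcal I_t\mid\mathcal F_{t-1})\ge p$ for all $t$ and all $j\in K$.

One proof covers both readings.

## 3 Algorithm

Fix a ridge parameter $\lambda>0$, a confidence level $\delta_0$, and exploration rates $1\ge\epsilon_1\ge\epsilon_2\ge\cdots$. For a set $J$ of features, define
$$
V_t^J=\lambda I+\sum_{s\le t}x_s^J(x_s^J)^\top,\qquad
\hat\theta_t^J=(V_t^J)^{-1}\sum_{s\le t}y_sx_s^J .
$$
The OFUL confidence set on these features is
$$
\mathcal C_t^J=\Big\{\theta\in\mathbb R^J:\ \|\theta-\hat\theta_t^J\|_{V_t^J}\le\beta\big(\log\det(V_t^J/\lambda)\big)\Big\},
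$$
where
$$
\beta(v)=\sqrt\lambda\,S+R\sqrt{2\log(1/\delta_0)+v}.
$$

> **Algorithm 1: FF-OFUL (OBN).**
>
> 1. Play uniformly random actions until some feature is reported. Let $W$ be the number of these plays.
> 2. For $i=1,2,\dots$, put $t=W+i$ and $J=\mathcal R_{t-1}$, and toss a fresh coin $b_i\sim\mathrm{Bernoulli}(\epsilon_i)$.
>    - If $b_i=1$, play a uniformly random $x_t\in\mathcal X_t$.
>    - If $b_i=0$, play optimistically: choose $(x_t,\tilde\theta_t)$ to maximize $\langle x^J,\theta\rangle$ over $\mathcal X_t\times\mathcal C_{t-1}^J$.

OBN's main algorithm has $\epsilon_i=1/\sqrt i$. Their epoch algorithm is the same procedure with other rates. Both rebuild the confidence set from all past data when a feature is added. Hence, once all of $K$ is known, the set in use is $\mathcal C^K_{t-1}$, regardless of when the features were reported.

## 4 Regret Analysis

We state the regret bound, deduce the form given by OBN, and outline the argument. Complete proofs are in the appendices.

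### 4.1 Regret Bound for Algorithm 1 (FF-OFUL)

For $\delta\in(0,1)$, write
$$
h=\log\frac{3k}{\delta},\qquad
A=\frac{h}{\log\frac1{1-p}},\qquad
\gamma_n=k\log\Big(1+\frac{nL^2}{\lambda k}\Big),\qquad
\bar\beta=\max(B,\beta).
$$
Note that $\bar\beta=\beta$ under either of the usual conditions $\lambda\ge L^2$ and $\beta\ge1$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\delta_0\le\delta/3$. Let $\tau$ be an integer with $p(\epsilon_1+\dots+\epsilon_\tau)\ge h$. Under Assumption 2′, one may instead take $\tau=\lceil A\rceil$. With probability at least $1-\delta$, for all $T\ge1$,*
$$
R_T\le 2B\tau+2B\Big(2\sum_{i\le T}\epsilon_i+\log\frac3\delta\Big)+\bar\beta(\gamma_{T+\tau})\sqrt{8T\gamma_{T+\tau}} . \tag{2}
$$
*The bound remains valid if the regret of the warm-up is added to $R_T$.*

The terms pay, in order, for:

1. the rounds before the support is known;
2. the random rounds of the main loop;
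3. the remaining optimistic rounds.

For $\epsilon_i=1/\sqrt i$ we have $\sqrt n\le\sum_{i\le n}\epsilon_i\le2\sqrt n$. Thus Assumptions 1–3 alone allow $\tau=\lceil h^2/p^2\rceil$ and give
$$
R_T\le 2SL\Big(\Big\lceil\frac{h^2}{p^2}\Big\rceil+4\sqrt T+\log\frac3\delta\Big)+\bar\beta(\gamma_{T+\tau})\sqrt{8T\gamma_{T+\tau}}
=\tilde O\Big(k\sqrt T+\frac1{p^2}\Big). \tag{3}
$$
This is OBN's rate, without their factor $\log_2(T/2)$ on the $\sqrt T$ terms. Their explicit bound follows from (2) by arithmetic.

**Corollary 1 (OBN, Theorem 2).** *Let Assumptions 1–3 hold. For $T\ge4$, put $M=\log_2(T/2)$, $\ell=\log(6M/\delta)$ and $g=\gamma_{T/2}$. Take $\delta_0=\delta/(3M)$, as OBN's proof does. Suppose that either*

- *(a) $\epsilon_i=1/\sqrt i$ and Assumption 2′ holds, or*
- *(b) $\min(1,\sqrt{2\ell/i})\le\epsilon_i\le2\sqrt{\ell/i}$ for all $i$.*

*Then, with probability at least $1-\delta$,*
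$$
R_T\le\frac{8SL}{\ell}A^2+3MSL\sqrt{T\ell}+4M\sqrt{\frac T2\,g}\;\bar\beta(g). \tag{4}
$$

Case (a) is OBN's stated algorithm, with their model read literally. Case (b) contains the algorithm analyzed in their appendix, whose rates are $\epsilon_i=\min\big(1,\sqrt{2\ell/2^{\lfloor\log_2i\rfloor}}\big)$.

OBN print the last term of (4) with $\beta$ for $\bar\beta$. In place of the two occurrences of $g$ they have $k\log(\lambda+nL/k)$ and $k\log(1+TL/(2\lambda k))$, where we read the undefined $n$ as $T$ or $T/2$. That expression presupposes a normalization, since its first logarithm is negative for small $\lambda$ and $L$. Under the normalization $L\le1\le\lambda$, we have $\bar\beta=\beta$ and both quantities are at least $g$, so (4) implies the printed inequality exactly. The form (4) is valid for all $\lambda$ and $L$.

#### 4.1.1 Proof Sketch of Main Result

Three events each fail with probability at most $\delta/3$: there are few random rounds (Lemma 1), every feature is reported by round $\tau$ (Lemma 2), and $\mathcal C_t^K$ always contains $\theta_*^K$ (Lemma 3). The last event concerns the fixed set $K$, so we never condition on discovery.

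On these events the argument is deterministic. We charge $2B$ to each early or random round. In every other round, $r_t^2$ is at most a fixed multiple of the increase in $\log\det V_t^K$. These increases are nonnegative in all rounds, so we may sum them over the entire run, and the sum telescopes.

**Lower bound.** OBN pass from the rates in (b) to $\epsilon_i=1/\sqrt i$ by treating them as comparable. They differ by a factor of order $\sqrt\ell$, and this factor is what produces the denominator $\ell$ in (4). Without Assumption 2′, that denominator does not survive the passage.

**Proposition 1.** *Let $\epsilon_i=1/\sqrt i$. For every sufficiently large $T$ there is an instance satisfying Assumptions 1–3, with $k=2$, $S=L=R=\lambda=1$ and $p=1/(8\sqrt T)$, on which*
$$
\mathbb P\big(R_T\ge T/10\big)\ge2/3 .
$$
*In particular, (4) fails on this instance for $\delta=1/2$, as does its printed form.*

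So if neither (a) nor (b) is imposed, the first term of OBN's bound must be corrected, and (3) is such a correction. Since $T/10=1/(640p^2)$, the order $1/p^2$ in (3) cannot be improved for this algorithm.

## 5 Conclusion

The regret of FF-OFUL can be bounded by following a single ridge regression, the one on the true support, from the first round onward. Feature feedback enters only through the time at which the learner's regression starts to coincide with this one. This view removes the epochs and the logarithmic factor they cost, and it treats both of OBN's exploration schedules together.

## Appendix A: Proof of Theorem 1

We estimate the three events and then sum the regret. We use Ville's (1939) inequality: a nonnegative supermartingale with $Z_0=1$ satisfies $\mathbb P(\exists t:Z_t\ge1/\alpha)\le\alpha$ for every $\alpha>0$.

### A.1 Bounding the number of random rounds

**Lemma 1.** *With probability at least $1-\delta/3$, for all $T$, $\ \sum_{i\le T}b_i\le2\sum_{i\le T}\epsilon_i+\log(3/\delta)$.*

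*Proof.* The coins are independent and $\mathbb Ee^{b_i}=1+(e-1)\epsilon_i\le e^{2\epsilon_i}$. Apply Ville's inequality to $\exp\sum_{i\le T}(b_i-2\epsilon_i)$. ∎

### A.2 Probability of finding the support

**Lemma 2.** *With probability at least $1-\delta/3$, $\mathcal R_\tau=K$.*

*Proof.* Given $\mathcal F_{t-1}$, round $t$ is random with probability $1$ during the warm-up and $\epsilon_{t-W}\ge\epsilon_t$ afterwards. It therefore reports a given $j\in K$ with conditional probability at least $p\epsilon_t$. Hence
$$
\mathbb P(j\notin\mathcal R_\tau)\le\prod_{t\le\tau}(1-p\epsilon_t)\le e^{-h}=\frac{\delta}{3k}.
$$
Under Assumption 2′ with $\tau=\lceil A\rceil$, replace the product by $(1-p)^\tau\le e^{-h}$. Sum over $j\in K$, and recall that $\mathcal R_\tau\subseteq K$. ∎

### A.3 Confidence sets on the true support

From now on write $z_t=x_t^K$ and $\theta=\theta_*^K$, and drop the superscript $K$ from $V_t$, $\hat\theta_t$ and $\mathcal C_t$. Put $\Phi_t=\log\det(V_t/\lambda)$. By (1), $y_t=\langle z_t,\theta\rangle+\eta_t$ in every round, whatever the learner knows.

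**Lemma 3 (Abbasi-Yadkori et al., 2011).** *With probability at least $1-\delta_0$, $\theta\in\mathcal C_t$ for all $t$.*

*Proof.* Let $\xi_t=R^{-1}\sum_{s\le t}\eta_sz_s$. For each $v\in\mathbb R^K$, sub-Gaussianity makes
$$
\exp\Big(\langle v,\xi_t\rangle-\tfrac12\sum_{s\le t}\langle v,z_s\rangle^2\Big)
$$
a supermartingale starting at $1$. The same is true of its average over $v\sim\mathcal N(0,I/\lambda)$. Completing the square, this average is
$$
\Big(\frac{\lambda}{2\pi}\Big)^{k/2}\int e^{\langle v,\xi_t\rangle-\frac12v^\top V_tv}\,dv
=\exp\Big(\tfrac12\|\xi_t\|_{V_t^{-1}}^2-\tfrac12\Phi_t\Big).
$$
By Ville's inequality, with probability at least $1-\delta_0$ we have $\|\xi_t\|^2_{V_t^{-1}}\le2\log(1/\delta_0)+\Phi_t$ for all $t$. Since $\hat\theta_t-\theta=V_t^{-1}(R\xi_t-\lambda\theta)$ and $V_t\succeq\lambda I$, it follows that
$$
\|\hat\theta_t-\theta\|_{V_t}\le R\|\xi_t\|_{V_t^{-1}}+\sqrt\lambda\,S\le\beta(\Phi_t).\qquad∎
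$$

### A.4 Proof of main result

With probability at least $1-\delta$, the conclusions of all three lemmas hold. Fix such an outcome. Then $W\le\tau$, because some feature has been reported by round $\tau$. Put $n=W+T$, $\gamma=\gamma_{T+\tau}$ and $w_t=\|z_t\|_{V_{t-1}^{-1}}$.

The determinant formula for a rank-one update, and the AM–GM inequality for the eigenvalues of $V_n$, give
$$
\Phi_t-\Phi_{t-1}=\log(1+w_t^2)\ge0,\qquad
\Phi_0=0,\qquad
\Phi_n\le k\log\frac{\operatorname{tr}V_n}{\lambda k}\le\gamma. \tag{5}
$$

Let $G$ be the set of optimistic rounds $t$ with $\tau<t\le n$, so that $|G|\le T$. At most $\tau+\sum_{i\le T}b_i$ of the rounds $1,\dots,n$ lie outside $G$. Each costs at most $2B$, so by Lemma 1 their total regret is at most the first two terms of (2).

In a round $t\in G$ the algorithm uses $\mathcal C_{t-1}$ by Lemma 2, and this set contains $\theta$ by Lemma 3. Optimism and Cauchy–Schwarz give
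$$
r_t\le\langle z_t,\tilde\theta_t-\theta\rangle\le w_t\|\tilde\theta_t-\theta\|_{V_{t-1}}\le2\beta(\gamma)\,w_t .
$$
Also $r_t\le2B$, and $\min(1,a)\le2\log(1+a)$ for $a\ge0$. Hence
$$
r_t^2\le4\bar\beta(\gamma)^2\min(1,w_t^2)\le8\bar\beta(\gamma)^2\,(\Phi_t-\Phi_{t-1}).
$$
By (5), the increments over $G$ sum to at most $\gamma$. Therefore
$$
\sum_{t\in G}r_t\le\Big(T\sum_{t\in G}r_t^2\Big)^{1/2}\le\bar\beta(\gamma)\sqrt{8T\gamma},
$$
which is the last term of (2). ∎

## Appendix B: Proof of Corollary 1

This appendix only compares constants. Put $u=\sqrt{T\ell}$.

**Trivial ranges.** Since $R_T\le2BT$, we may assume that each term of (4) is less than $2BT$.

For the second term this gives $3Mu<2T$. As $\sqrt\ell\ge\sqrt{\log6}>4/3$, we get $2M<\sqrt T=2^{(M+1)/2}$. This inequality fails at $M=1$ and $M=6$, and by convexity between them. Hence
$$
M>6,\qquad 3<\ell=u^2/T<u/9 .
$$

For the third term it gives $k<T$. Indeed, let $\mu=\min(1,L^2/\lambda)$, so that $\mu\bar\beta(g)^2\ge B^2$. If $k\ge T$, then $g\ge k\log(1+\mu T/(2k))\ge\mu T/3$, and the third term is at least $4MBT/\sqrt6>2BT$.

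**The first two terms.** In case (a), take $\tau=\lceil A\rceil$ and put $Q=A^2/\ell$.

In case (b), put $Q=h^2/(p^2\ell)$ and take $\tau=\lceil(Q+\ell)/2\rceil$. This choice is allowed because
$$
\sum_{i\le\tau}\epsilon_i\ge\tau\epsilon_\tau\ge\min(\tau,\sqrt{2\ell\tau})\ge\sqrt{Q\ell}=h/p.
$$

In both cases $2\tau\le Q+\ell+2$ and $\sum_{i\le T}\epsilon_i\le4u$. We claim that $Q\le8A^2/\ell+1.5u$. This is clear in (a). In (b) with $p\le0.9$, it follows from $\log\frac1{1-p}\le\sqrt8\,p$. In (b) with $p>0.9$, use $h\le\ell+\log T\le\ell+1.5\,T^{1/4}$ to get
$$
\frac h{\sqrt\ell}\le\sqrt\ell+1.5\,\ell^{-3/4}\sqrt u\le\Big(\frac13+\frac23\Big)\sqrt u,
$$
so that $Q\le u/p^2\le1.5u$. Consequently
$$
2\tau+4\sum_{i\le T}\epsilon_i+2\log\frac3\delta
\le Q+16u+3\ell+2
\le\frac{8A^2}\ell+18u
\le\frac{8A^2}\ell+3Mu .
$$
Thus the first two terms of (2) sum to at most the first two terms of (4).

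**The last term.** If $\tau\ge T$, then $R_T\le2B\tau$ and we are done. Otherwise $\gamma_{T+\tau}\le\gamma_{2T}\le4g$ by concavity, and $\bar\beta(4g)\le2\bar\beta(g)$. The last term of (2) is then at most $16\sqrt{Tg/2}\,\bar\beta(g)$, and $16\le4M$. ∎

## Appendix C: Proof of Proposition 1

Take $\mathcal X_t=\{e_1,-e_1,e_2\}\subset\mathbb R^2$, $\theta_*=(3/5,4/5)$ and zero noise. Playing $\pm e_1$ always reports exactly feature 1. Playing $e_2$ reports feature 2 with probability $3p$, independently of the past, and otherwise reports nothing. Assumptions 1–3 hold.

The warm-up ends with only feature 1 known with probability $(2/3)/(2/3+p)=1-o(1)$. While only that feature is known, the confidence set is an interval of positive length. One of $\pm e_1$ then has positive optimistic value, whereas $e_2$ has value zero. So every optimistic round plays $\pm e_1$, costs at least $1/5$, and cannot reveal feature 2.

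Given such a warm-up, feature 2 stays hidden for $T$ further rounds with probability
$$
\prod_{i\le T}\Big(1-\frac p{\sqrt i}\Big)\ge1-2p\sqrt T=\frac34 .
$$
By Markov's inequality, more than half of these rounds are random with probability at most $4/\sqrt T$. Hence $R_T\ge T/10$ with probability at least $3/4-o(1)$.

For $\delta=1/2$ we have $A^2=O(T)$ and $\ell\to\infty$. The right side of (4), in either form, is therefore $O(T/\ell)+\tilde O(\sqrt T)=o(T)$. ∎
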